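# On Degenerate Pivots in the Simplex Replication of the Hungarian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Morrison showed that the Hungarian Method for an $n\times n$ assignment problem traces an edge walk of length $n$ on a pseudoflow polyhedron. They replicate this walk by a primal Simplex run that starts at the zero pseudoflow and uses the largest-coefficient rule. We show that this correspondence does not extend from edges to pivots: depending on the rule for the leaving variable, the same walk can take quadratically or exponentially many pivots.

For the lexicographic rule, let $k$ be the number of blocks of consecutive person rows or task rows in the row order. A run makes fewer than $\binom{n+k}{k}$ pivots. For fixed $k$ and blocks of at least $n/k$ rows, the worst case is $\Theta(n^k)$, and every order with $k$ blocks has an instance with at least $2^{\lfloor k/4\rfloor-2}$ pivots. For the least-index rule, every ordering of the variables has an instance with $2^{\Omega(n)}$ consecutive degenerate pivots. All lower bounds use instances that the Hungarian Method solves in its greedy pre-processing. In contrast, a fresh random choice in each ratio test gives $O(n^4)$ pivots in expectation.

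## 1 Introduction

Many combinatorial algorithms can be read as linear programming methods over a suitable polyhedron. One purpose of such an interpretation is to carry bounds from one setting to the other. We are interested in how far this is possible for the Hungarian Method (HM) [17].

Borgwardt and Morrison [5] interpret several network flows algorithms as circuit augmentation schemes over *pseudoflow polyhedra*, in which slack variables absorb violations of flow balance. For an assignment problem with a set $L$ of $n$ persons and a set $T$ of $n$ tasks, they work on the face

$$
\sum_{t\in T}x_{\ell t}+s_\ell=1\quad(\ell\in L),\qquad
\sum_{\ell\in L}x_{\ell t}+s_t=1\quad(t\in T),\qquad x,s\ge 0. \tag{F}
$$

Here $s_\ell$ and $s_t$ are their $s^-_\ell$ and $s^+_t$, and we omit the redundant bounds $x\le 1$. They prove that the HM performs an edge walk on (F), and that a primal Simplex run with the largest-coefficient rule replicates it for a suitable objective [5, Theorem 5, Corollaries 3 and 4].

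The walk has $n$ edges. However, (F) is highly degenerate, and the result neither specifies the leaving variable nor bounds the number of degenerate pivots.

Earlier work suggests that this number should be small. Zadeh's exponential examples for network flows algorithms [20] rely on exponentially large flow values. Cunningham [8] exhibited exponential stalling in the network Simplex method, and gave rules that prevent it. For assignment problems on a graph $(V,E)$, Orlin [18] proved that the largest-coefficient rule with lexicography makes $O(|V|^2|E|\log|V|)$ pivots, and Akgül [1] designed a primal Simplex algorithm with about $n^2/2$ pivots. More recent work constructs rules with few non-degenerate pivots on $0/1$-polytopes [3], and short pivot sequences in the presence of degeneracy [14,16].

The bounds of Orlin and Akgül concern strongly feasible bases [2,7]. These correspond to a perturbation that moves the net supplies of all non-root nodes in the same direction. The textbook lexicographic rule [6,10], started at the slack basis of (F), is different: it raises the supply of each person and the demand of each task. In this work, we show that its running time then depends on the order of the rows, and we determine the exponent. We also show that no ordering of the variables makes the least-index leaving rule polynomial. We are not aware of earlier results of either kind.

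### 1.1 Preliminaries

We first fix the objective function and the Simplex variants. Let $C=(c_{\ell t})$ be a non-negative cost matrix and let $M_v$ be a penalty on $s_v$. Minimizing $c^Tx+\sum_v M_vs_v$ over (F) is the same as maximizing $w^Tx$ for the *weights* $w_{\ell t}=M_\ell+M_t-c_{\ell t}$. We use the maximization form. The *coefficient* of a nonbasic variable is the gain in objective value per unit increase of that variable.

**Definition 1 (Hungarian Objective).** Given numberings $\ell_1,\dots,\ell_n$ of $L$ and $t_1,\dots,t_n$ of $T$, let $D=1+\sum c_{ij}$ and $M\ge 2D(n+1)$. The *Hungarian objective* has penalties $M_{\ell_i}=M_{t_i}=M-2Di$, and thus weights
$$w_{ij}=2M-2D(i+j)-c_{ij}.$$

This is the objective of [5, Theorem 5] when persons and tasks are numbered in the order in which the HM first matches them. We write $(i,j)$ for the arc $(\ell_i,t_j)$ and call $\{\ell_i,t_i\}$ the *pair* $i$.

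**Definition 2 (Diagonal Instance).** A *diagonal instance* consists of numberings of $L$ and $T$, an integer matrix with $c_{ii}=0$ and $c_{ij}>0$ for $i\ne j$, and the associated Hungarian objective.

On such a matrix, the row and column subtractions of the HM have no effect. Its greedy pre-processing may select $(1,1),\dots,(n,n)$ in this order, and then it stops. The resulting edge walk is $X_0,X_1,\dots,X_n$, where $X_r=\{(1,1),\dots,(r,r)\}$.

**Definition 3 (Run).** A *run* is an execution of the primal Simplex method on (F) that starts at the basis of all slack variables and always lets a variable of largest positive coefficient enter. Ties for the entering variable are broken arbitrarily.

**Definition 4 (Leaving Rules).** We consider three ways to break ties in the ratio test.

1. The *lexicographic rule* for a row order $\sigma:L\cup T\to\{1,\dots,2n\}$ performs the ratio test for the right-hand side $b^\varepsilon_v=1+\varepsilon^{\sigma(v)}$, where $\varepsilon>0$ is sufficiently small. For this right-hand side, all basic variables stay positive [6,10].
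2. The *least-index rule* for a linear order $\prec$ of the variables selects the first tied variable, as in the leaving part of Bland's rule [4].
3. The *random rule* [9] selects a tied variable uniformly at random, with a fresh choice in each pivot.

A *block* of $\sigma$ is a maximal set of consecutive rows that are all persons or all tasks. Listing all persons first gives two blocks, and alternating persons and tasks gives $2n$ blocks. The orders $\sigma$ and $\prec$ belong to the rule. In our lower bounds they are given first, and the instance, including its numberings, is chosen afterwards.

### 1.2 Contributions and Outline

Our main contribution is to show that the Simplex replication of the HM can take exponentially many pivots under both standard deterministic leaving rules. Our upper bounds hold for arbitrary weights, and our lower bounds hold for diagonal instances. In Section 2, we describe the bases and entering variables of a run.

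In Section 3.1, we study the lexicographic rule for a row order with $k$ blocks. We prove that a run makes fewer than $\binom{n+k}{k}$ pivots (Theorem 1). We then construct instances with at least $2^{\lfloor k/4\rfloor-2}$ pivots, and with at least $m^k$ pivots if all blocks have at least $3m+6$ rows (Theorem 2). If $n\ge 18k$ and all blocks have at least $n/k$ rows, the worst case therefore lies between $(n/(6k))^k$ and $(3n/k)^k$ (Corollary 1).

In Section 3.2, we prove that for $n\ge26$, every order of the variables has an instance on which the least-index rule makes at least $2^{\lfloor n/26\rfloor}$ consecutive degenerate pivots (Theorem 3). In Section 3.3, we prove an $O(n^4)$ bound in expectation for the random rule (Theorem 4). Section 4 lists some open questions.

Some ingredients are known. The parametric view in Section 2.2 goes back to Gass and Saaty [12] and, for network flows, to Zadeh [21]. The doubling gadget in our exponential examples is an uncapacitated relative of those of Zadeh [20] and of Disser and Skutella [11]. Composing sawtooth functions to obtain many linear pieces is familiar from neural networks [15,19]. The new parts are the count by blocks, the realization of such compositions by degenerate pivots with a matching exponent, and the embedding into an arbitrary order of the variables.

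## 2 Simplex Runs on the Pseudoflow Polyhedron

We begin with properties that hold for every leaving rule.

### 2.1 Bases

As usual for network matrices (see, e.g., [13]), the basic arcs of a basis $B$ form a spanning forest on $L\cup T$. Each tree contains exactly one node whose slack is basic, its *root*. We speak of an *$L$-tree* or a *$T$-tree* according to whether the root is a person or a task. Let

$$K(B)=\{\text{persons in }T\text{-trees}\}\cup\{\text{tasks in }L\text{-trees}\}.$$

Every basic arc has exactly one end in $K(B)$, and no root lies in $K(B)$. Summing the rows in $K(B)$ shows that the basic solution for any right-hand side $b$ satisfies

$$\sum_{\ell,t}x_{\ell t}=\sum_{v\in K(B)}b_v. \tag{1}$$

We call an arc *crossing* if it joins a person in an $L$-tree to a task in a $T$-tree, that is, if it has no end in $K(B)$. A crossing arc and the two trees determine a path $H$ from the root of the $L$-tree to the root of the $T$-tree. An arc of $H$ is *forward* if it is traversed from its person to its task, and *backward* otherwise. We write $c(H)$ for the cost of the forward arcs minus the cost of the backward arcs.

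When a crossing arc enters, the forward arcs increase, while the backward arcs and the two root slacks decrease. Thus $\sum x_{\ell t}$ grows by the step length. A decreasing variable of value $0$ is called *blocking*. If there is one, the pivot is degenerate and the tied variables are precisely the blocking ones. Otherwise, the step length is $1$.

### 2.2 A Parametric Description

Let $w-\theta$ denote the weights obtained by subtracting $\theta$ from each entry. The dual LP for these weights is

$$\min\Big\{\sum_v y_v:\ y_\ell+y_t\ge w_{\ell t}-\theta\ \text{ for all }\ell,t,\quad y\ge 0\Big\}. \tag{2}$$

The dual solution $y^B(\theta)$ of a basis vanishes at the roots and is tight on the basic arcs. Hence $y^B(\theta)=y^B(0)-\theta\chi$, where $\chi$ is the incidence vector of $K(B)$.

Let $B_0,B_1,\dots$ be the bases of a run, and let $\theta_i>0$ be the coefficient of the variable that enters in the pivot from $B_{i-1}$ to $B_i$. Set $\theta_0=\infty$, and set $\theta_{N+1}=0$ if the run ends after $N$ pivots.

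**Lemma 1.** *For any weights, every entering variable is a crossing arc, and $\theta_0\ge\theta_1\ge\cdots$. The basis $B_i$ is optimal for $w-\theta$ for all finite $\theta\in[\theta_{i+1},\theta_i]$.*

**Proof.** For the weights $w-\theta$, an arc has coefficient $w_{\ell t}-\theta-y^B_\ell(\theta)-y^B_t(\theta)$, and a slack has coefficient $-y^B_v(\theta)$. As a function of $\theta$, this has slope $-1$ for crossing arcs and slope $0$ or $1$ for all other variables.

At $B_0$, all nonbasic variables are crossing arcs, so $B_0$ is optimal for $\theta\ge\theta_1$. Now let $i\ge1$ and suppose that $B_{i-1}$ is optimal at $\theta_i$. The entering arc has coefficient zero at $\theta_i$, so the pivot does not change the dual solution there. Thus $B_i$ is optimal at $\theta_i$.

It follows that at $B_i$ the non-crossing variables have non-positive coefficients for all $\theta\le\theta_i$, including $\theta=0$. The crossing arcs have coefficients at most $\theta_i$ for $\theta=0$. So the next entering variable, if there is one, is a crossing arc, and $\theta_{i+1}\le\theta_i$. By the definition of $\theta_{i+1}$, the crossing arcs have non-positive coefficients for $\theta\ge\theta_{i+1}$. ∎

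In particular, a slack that leaves never returns, and each non-degenerate pivot increases the size of the current matching by one.

### 2.3 The Hungarian Objective

For the Hungarian objective, the entering arc has a simple description.

**Lemma 2.** *For the Hungarian objective, let $\ell_i$ and $t_j$ be the roots of smallest index in $L$ and in $T$. The variables of largest coefficient are the crossing arcs between their two trees for which $c(H)$ is smallest. A run ends exactly when no crossing arc exists.*

**Proof.** A crossing arc between trees with roots $\ell_{i'}$ and $t_{j'}$ has coefficient $2M-2D(i'+j')-c(H)$. Since $|c(H)|<D$, this is positive, and a smaller value of $i'+j'$ always gives a larger coefficient. The arc $(i,j)$ is crossing, so the value $i+j$ occurs. ∎

The slack variables of the full pseudoflow polyhedron that are fixed to zero in (F) have penalty $M$ in [5]. Increasing one of them by a unit changes only a tree path and one root slack, at a total cost of more than $M-(M-2D)-D>0$. They would never enter, so our lower bounds also hold when they are present.

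Next, we confirm that runs on diagonal instances follow the HM, and we give a way to produce such instances.

**Lemma 3.**

*(i) On a diagonal instance, a run visits the vertices $X_0,X_1,\dots$ in this order. If it terminates, it does so at $X_n$.*

*(ii) Let $\bar C$ be a non-negative integer matrix whose unique optimal assignment is $X_n$. There is a diagonal instance that has the same runs as the Hungarian objective for $\bar C$, under each rule of Definition 4.*

**Proof.** (i) Among the matchings with $r$ arcs, $X_r$ is the only one that minimizes both $\sum(i+j)$ and the cost. So it is the only one of maximum weight. By Lemma 1, each visited matching has maximum weight for its size. Since all $w_{ii}$ are positive, the optimum is $X_n$.

(ii) Scaling the costs, or adding constants to rows and columns, does not affect comparisons between paths $H$ with the same ends. By Lemma 2, it does not affect the runs.

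Subtract from each row its diagonal entry, and view the off-diagonal entries $c'_{ij}$ as arc lengths on $\{1,\dots,n\}$. By uniqueness, each directed cycle has length at least $1$. So the lengths $nc'_{ij}-1$ admit no negative cycle. Hence there are integers $\varphi_i$ such that $c_{ij}=nc'_{ij}+\varphi_i-\varphi_j\ge1$ for all $i\ne j$. Together with $c_{ii}=0$, this is the desired matrix. ∎

## 3 Leaving Rules and the Number of Pivots

We now discuss the three leaving rules in turn.

### 3.1 Lexicographic Rule

We begin with the upper bound. It suffices to record how many rows of each block lie in $K(B)$.

**Theorem 1.** *For any weights and any row order with $k$ blocks, a run with the lexicographic rule makes at most $\binom{n+k}{k}-1$ pivots.*

**Proof.** Let $\kappa_j(B)$ be the number of rows of block $j$ in $K(B)$. We claim that the vector $(|K(B)|,\kappa_1(B),\dots,\kappa_k(B))$ increases lexicographically in every pivot from $B$ to $B'$.

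The entering arc is crossing. Removing the leaving variable leaves a node set $S$ without a root, and the entering arc attaches $S$ to a tree of the other type. So $K(B')=K(B)\,\triangle\,S$. Moreover, either all persons of $S$ join $K$ and all tasks of $S$ leave it, or the reverse happens.

By (1) for the right-hand side $b^\varepsilon$, the sum $\sum_{v\in K}(1+\varepsilon^{\sigma(v)})$ increases strictly. Thus either $|K|$ increases, or $|K|$ is unchanged and the first row of $S$ joins $K$. In the second case, let this row lie in block $j$. Then $\kappa_1,\dots,\kappa_{j-1}$ are unchanged. The rows of $S$ in block $j$ are all persons or all tasks, so they all join $K$, and $\kappa_j$ increases. This proves the claim.

Therefore, the bases of a run have distinct vectors $(\kappa_1,\dots,\kappa_k)$. By (1) for $b=\mathbf 1$, the entries sum to at most $n$. There are $\binom{n+k}{k}$ such vectors. ∎

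For $k=2$, the bound is $n(n+3)/2$, in line with Akgül's algorithm [1]. Our next goal is to show that the exponent $k$ is correct. We count pivots through the dual LP. Let $y^*(\theta)$ be the optimal solution of (2) that is lexicographically smallest with respect to $\sigma$.

**Lemma 4.** *In a run with the lexicographic rule and $N$ pivots, $y^*$ is piecewise affine on $(0,\infty)$, and its breakpoints are among $\theta_1,\dots,\theta_N$.*

**Proof.** Let $\theta\in[\theta_{i+1},\theta_i]$. The basis $B_i$ is dual feasible by Lemma 1, and it is primal feasible for $b^\varepsilon$. So $y^{B_i}(\theta)$ minimizes $\sum_v(1+\varepsilon^{\sigma(v)})y_v$ over the feasible set of (2) for all small $\varepsilon\ge0$. This gives $y^*(\theta)=y^{B_i}(\theta)$, which is affine in $\theta$. ∎

We will see that $y^*$ can evaluate nested minima and maxima. Persons provide the maxima and tasks provide the minima.

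**Definition 5 (Program).** A *program* is a sequence of *gates*. The first two are *sources* $h$ and $g$, whose values $p(h)$ and $p(g)$ are given. Every other gate $v$ has a non-empty set of earlier gates $u$ as *inputs*, with integer *offsets* $\gamma_{uv}$. It is either a *max-gate* or a *min-gate*, with value

$$p(v)=\max_u\,(p(u)-\gamma_{uv})\qquad\text{or}\qquad p(v)=\min_u\,(p(u)+\gamma_{uv}).$$

For $p(h)=0$ and $p(g)=\mu$, all values are piecewise affine functions of $\mu$. A *breakpoint* of the program is a breakpoint of one of these functions.

Adding a constant to both sources adds it to all values. So, in general, $p(v)-p(h)$ depends only on $\mu=p(g)-p(h)$.

Each gate will be represented by a pair of a person and a task. The *leading row* of a pair is the one of its two rows that comes first in $\sigma$. Accordingly, a pair is *person-led* or *task-led*. Additional pairs, the *timers*, make a run evaluate the program several times.

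**Lemma 5.** *Consider a program with $q$ gates and $\beta$ breakpoints, an integer $\rho\ge1$, and a row order $\sigma$. Suppose that there are disjoint pairs, one for each gate and $\rho+1$ timers, such that:*

- *the leading rows of the gates appear in the order of the program;*
- *the leading rows of the timers come after those of $h$ and $g$;*
- *the min-gates are task-led, and the sources, max-gates and timers are person-led.*

*Then there is a diagonal instance on which every run with the lexicographic rule makes at least $\rho\beta+1$ pivots.*

**Proof.** We may assume that all offsets are positive. Indeed, let $\varphi$ denote the values for $p(h)=p(g)=0$ after all offsets have been lowered by $1$. Then $p-\varphi$ is computed by the same gates with offsets $\gamma_{uv}+\varphi(v)-\varphi(u)\ge1$ at max-gates and $\gamma_{uv}+\varphi(u)-\varphi(v)\ge1$ at min-gates. The breakpoints are unchanged.

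*The instance.* Number the gates $1,\dots,q$ and the timers $q+1,\dots,q+\rho+1$. Pair and number the remaining nodes arbitrarily. For a timer $j$, let $a(j)=h$ if $j$ is even and $a(j)=g$ if $j$ is odd. Set

- $c_{vu}=\gamma_{uv}$ for each input $u$ of a max-gate $v$;
- $c_{uv}=\gamma_{uv}$ for each input $u$ of a min-gate $v$;
- $c_{j,a(j)}=c_{a(j),j}=1$ for each timer $j$.

Choose $\Lambda>0$ such that all breakpoints lie in $(-\Lambda,\Lambda)$. For $r\in\{q+1,\dots,q+\rho\}$ and $\lambda\in[-\Lambda,\Lambda]$, define $\hat p_1,\dots,\hat p_r$ as follows. The sources receive
$$\hat p_{a(r)}=-1,\qquad \hat p_{a(r+1)}=\lambda-1,$$
and the other gates receive the resulting values of the program. The timers receive $\hat p_j=\hat p_{a(j)}-1$ for $j<r$, and $\hat p_r=0$.

Let $R\ge\Lambda$ be an integer that bounds $|\hat p_i|$ for all $i$, $r$ and $\lambda$. Give cost $0$ to the diagonal and cost $2R$ to all remaining arcs. One of these is $(h,g)$, so $D>2R$.

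*The optimal dual solutions.* Fix $r$ and $\lambda$, and let $\theta=2M-2D(2r+1)-\lambda$. Then
$$w_{ij}-\theta=2D(2r+1-i-j)+\lambda-c_{ij}.$$
The vectors $y$ that are complementary to $X_r$ vanish on all pairs $i>r$, and have the form
$$y_{\ell_i}=2D(r-i)+p_i,\qquad y_{t_i}=2D(r+1-i)+\lambda-p_i\qquad(i\le r) \tag{3}$$
for some $p\in\mathbb R^r$. The constraints of (2) for the arcs $(i,j)$ and $(i,r+1)$ with $i,j\le r$, and the constraint $y_{\ell_r}\ge0$, read
$$p_j-p_i\le c_{ij},\qquad p_i\ge\lambda-c_{i,r+1},\qquad p_r\ge0. \tag{4}$$
In every other constraint of (2), the multiples of $D$ leave a surplus of at least $2D$. Those constraints hold whenever all $|p_i|\le R$.

The vector $\hat p$ satisfies (4). For the arcs of gates and timers this follows from its definition, and for the arcs of cost $2R$ from the choice of $R$. Hence $X_r$ is optimal for $w-\theta$, the vector $\hat p$ gives an optimal dual solution, and every optimal dual solution has the form (3) and satisfies (4).

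*The lexicographic minimum.* Let $p^*$ correspond to $y^*(\theta)$, and suppose $p^*\ne\hat p$. Among the pairs where they differ, let $v$ have the earliest leading row. This is the first row in which the two dual solutions differ. By (3) and the minimality of $y^*$, we have $p^*_v<\hat p_v$ if $v$ is person-led, and $p^*_v>\hat p_v$ if $v$ is task-led.

However, (4) gives $p^*_r\ge0$, $p^*_{a(r)}\ge p^*_r-1\ge-1$ and $p^*_{a(r+1)}\ge\lambda-1$. So $v$ is neither a source nor the timer $r$. Any other timer $j<r$ acts as a max-gate with the single input $a(j)$. The inputs of $v$ have earlier leading rows, so $p^*$ and $\hat p$ agree on them. Then (4) gives $p^*_v\ge\hat p_v$ for a max-gate and $p^*_v\le\hat p_v$ for a min-gate. This is a contradiction, so $p^*=\hat p$.

*The count.* We have $\hat p_g-\hat p_h=\pm\lambda$, and $\hat p_h$ is affine in $\lambda$. So for each $r$, the function $y^*$ has at least $\beta$ breakpoints as $\lambda$ ranges over $(-\Lambda,\Lambda)$. Since $\Lambda<D$, the $\rho$ corresponding ranges of $\theta$ are disjoint and lie strictly between $0$ and $\theta_1=2M-4D$. Lemma 4 completes the proof. ∎

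It remains to find programs with many breakpoints and few changes between min-gates and max-gates. We identify gates with their values. Let $m\ge1$ be an integer, let $\delta>0$ be even, and let $h,g$ be two gates with $\mu=g-h\in[0,(m+1)\delta]$.

A *min-fold* consists of $m$ min-gates $z_1,\dots,z_m$, its *teeth*, and two max-gates $h',g'$, its *outputs*:
$$z_j=\min\{g,\,h+j\delta\},\qquad h'=\max_{j\text{ even}}\Big(z_j-\tfrac{j\delta}2\Big),\qquad g'=\max_{j\text{ odd}}\Big(z_j-\tfrac{(j-1)\delta}2\Big).$$
The maxima range over $0\le j\le m+1$, with $z_0=h$ and $z_{m+1}=g$.

A *max-fold* has max-gates as teeth and min-gates as outputs:
$$z_j=\max\{h,\,g-j\delta\},\qquad g'=\min_{j\text{ even}}\Big(z_j+\tfrac{j\delta}2\Big),\qquad h'=\min_{j\text{ odd}}\Big(z_j+\tfrac{(j-1)\delta}2\Big),$$
now with $z_0=g$ and $z_{m+1}=h$.

**Lemma 6.** *Consider a chain of $d\ge1$ folds of either kind, each applied to the outputs of the previous one, where fold $i$ uses $\delta_i=2(m+1)^{d-i}$. This program has at least $(m+1)^d-1$ breakpoints, even if the last two outputs are omitted.*

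**Proof.** Let $e$ be the distance from $\mu$ to the nearest even multiple of $\delta$. The distance to the nearest odd multiple is $\delta-e$, and both distances are attained within $[0,(m+1)\delta]$. In a min-fold,
$$z_j-\tfrac{j\delta}2=h+\tfrac\mu2-\tfrac12|\mu-j\delta|\qquad(0\le j\le m+1).$$
So $h'=h+(\mu-e)/2$ and $g'=h+(\mu+e)/2$. In a max-fold, $z_j+j\delta/2=g-\mu/2+|\mu-j\delta|/2$, which leads to the same outputs. In both cases, $g'-h'=e$.

As $\mu$ traverses $[0,(m+1)\delta]$ once, $e$ traverses $[0,\delta]$ back and forth $m+1$ times. By induction, the input difference of the last fold makes $(m+1)^{d-1}$ traversals of $[0,(m+1)\delta_d]$. The interior of each traversal contains $m$ breakpoints, one for each tooth. Each turn between two traversals is a breakpoint, too. The total is $m(m+1)^{d-1}+(m+1)^{d-1}-1$. ∎

If the two kinds of folds alternate, the outputs of one fold have the same type as the teeth of the next. They can then share a block, so that each block contributes a factor of $m+1$.

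**Theorem 2.** *Let $\sigma$ be a row order with $k$ blocks.*

*(i) If $m\ge1$ is an integer and every block has at least $3m+6$ rows, there is a diagonal instance on which every run with the lexicographic rule makes at least $m^k$ pivots.*

*(ii) For arbitrary block sizes, there is a diagonal instance on which every such run makes at least $2^{\lfloor k/4\rfloor-2}$ pivots.*

**Proof.** By the symmetry between persons and tasks, we may assume that the first block consists of persons.

(i) Take $k-1$ folds that alternate in kind, beginning with a max-fold, and omit the last outputs. Split the gates into $k-1$ consecutive groups of size $m+2$. Group $1$ consists of the sources and the teeth of fold $1$. For $j\ge2$, group $j$ consists of the outputs of fold $j-1$ and the teeth of fold $j$. Odd groups need person-led pairs and even groups need task-led pairs.

For group $j$, choose the leading rows in block $j$ and their partners in block $j+1$. Add $m+2$ timers with leading rows in block $1$, after the sources, and partners in block $2$. No block has to supply more than $3(m+2)$ rows. By Lemmas 5 and 6, the number of pivots exceeds $(m+1)\big((m+1)^{k-1}-1\big)\ge m^k$.

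(ii) Let $d=\lfloor k/4\rfloor-2$. For $d\le0$ the claim is trivial. Otherwise, take $d$ min-folds with $m=1$. In such a fold $g'=z_1$, so it reduces to the two gates
$$h'=\max\{h,\,g-\delta\},\qquad g'=\min\{g,\,h+\delta\}. \tag{5}$$

Choose one row from each of the first $4d+8$ blocks. The first eight rows form four person-led pairs, which serve as the sources and two timers. Each later group of four rows $\ell,t,\ell',t'$ gives a person-led pair $\{\ell,t'\}$ for $h'$ and a task-led pair $\{\ell',t\}$ for $g'$. Lemmas 5 and 6 with $\rho=1$ give at least $2^d$ pivots. ∎

Together, the two theorems determine the worst case up to a factor $18^k$ when no block is small.

**Corollary 1.** *Let $n\ge18k$, and let $\sigma$ have $k$ blocks of at least $n/k$ rows each. The largest number of pivots of a run with the lexicographic rule lies between $(n/(6k))^k$ and $(3n/k)^k$. This holds both over all weights and over all diagonal instances. For fixed $k$, it is $\Theta(n^k)$.*

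**Proof.** Apply Theorem 2(i) with $m=\lfloor n/(3k)\rfloor-2\ge n/(6k)$. Apply Theorem 1 with $\binom{n+k}k\le(\mathrm e(n+k)/k)^k\le(3n/k)^k$. ∎

Such orders exist for all $k\ge2$ and $n\ge18k$: distribute the persons evenly over the odd blocks and the tasks evenly over the even blocks. At the other extreme, alternating persons and tasks gives at least $2^{\lfloor n/2\rfloor-2}$ pivots in the worst case.

### 3.2 Least-Index Rule

For the lexicographic rule, some orders are good. We now show that for the least-index rule, none is.

We use a chain of gadgets similar to (5), and we need later gadgets to come first in $\prec$. We insert copies of the gates between consecutive gadgets. This splits the relevant arcs into disjoint paths of at most three arcs, which can be found in any order of the variables.

**Lemma 7.** *Let $d\ge1$, and let $L'\subseteq L$ and $T'\subseteq T$ have size $n'\ge13d$. For any order $\prec$, the arcs between $L'$ and $T'$ contain an arc $e_0$ and, for each level $i=1,\dots,d$, two undirected paths $(e_i^1,e_i^2,e_i^3)$ and $(f_i^1,f_i^2,f_i^3)$ with the following properties.*

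*(a) The arc $e_0$ and the $2d$ paths are node-disjoint. The arcs $e_i^1,e_i^2$ share a person, and $f_i^1,f_i^2$ share a task.*

*(b) The arc $e_0$ precedes all the others, and the arcs of level $i$ precede those of each level $j<i$.*

*(c) Both $e_i^1$ and $f_i^1$ precede both $e_i^3$ and $f_i^3$.*

**Proof.** Let $e_0$ be the first arc between $L'$ and $T'$. For $i=d,\dots,1$, we choose level $i$ inside a set $W_i$ of $6n'$ arcs. Call an arc between $L'$ and $T'$ *available* if it avoids all nodes used so far and lies in no $W_j$ with $j>i$. As $(9/13)^2>6/13$, the number of available arcs is at least
$$(n'-4d)^2-6n'(d-1)\ge6n'.$$
Let $W_i$ consist of the first $6n'$ of them. An available arc was also available at all earlier steps, which gives (b).

Repeatedly delete nodes of degree at most three from the graph $W_i$. This removes at most $3(2n'-1)$ arcs, so a non-empty subgraph of minimum degree at least four remains. In this subgraph, let $e_i^1$ be the first arc, and let $f_i^1$ be the first arc that is disjoint from $e_i^1$.

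Within the subgraph, extend $e_i^1$ at its person and $f_i^1$ at its task, each by two arcs through new nodes. This is possible because each step has to avoid at most three nodes. We obtain (a). The arcs $e_i^3$ and $f_i^3$ are disjoint from $e_i^1$, so they come after $f_i^1$. This gives (c). ∎

**Theorem 3.** *Let $n\ge26$. For every order $\prec$ of the variables, there is a diagonal instance on which every run with the least-index rule makes at least $2^{\lfloor n/26\rfloor}$ consecutive degenerate pivots.*

**Proof.** Let $d=\lfloor n/26\rfloor$, $q=4d$, $\alpha_i=2^{d+1-i}$ and $\Gamma=2\alpha_1$.

*The instance.* Consider the first $n$ slack variables in $\prec$. By symmetry, we may assume that at least $\lceil n/2\rceil$ of them belong to tasks. Then at least $\lceil n/2\rceil$ of the last $n$ belong to persons. So there are sets $L',T'$ of size $\lceil n/2\rceil\ge13d$ such that all slacks of $T'$ precede all slacks of $L'$.

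Apply Lemma 7 to these sets and discard $e_1^3$ and $f_1^3$. The remaining arcs cover $q$ persons and $q$ tasks. We group them into pairs $1,\dots,q$, which we name, in this order,
$$g_1,\ \hat g_1,\ \dots,\ g_d,\ \hat g_d,\ \hat h_d,\ h_d,\ \dots,\ \hat h_1,\ h_1.$$
By (a), this can be done so that the arcs take the following positions. Recall that $(u,v)$ joins the person of pair $u$ to the task of pair $v$.

| Arc | Position | Cost |
|---|---|---|
| $e_0$ | $(\hat g_d,\hat h_d)$ | $0$ |
| $e_i^1$ | $(\hat h_i,h_i)$ | $0$ |
| $e_i^2$ | $(\hat h_i,g_i)$ | $\alpha_i+1$ |
| $e_i^3$, $i\ge2$ | $(\hat g_{i-1},g_i)$ | $0$ |
| $f_i^1$ | $(g_i,\hat g_i)$ | $0$ |
| $f_i^2$ | $(h_i,\hat g_i)$ | $\alpha_i$ |
| $f_i^3$, $i\ge2$ | $(h_i,\hat h_{i-1})$ | $0$ |

The arcs of cost $0$ in the table are precisely the arcs $(r,r+1)$ with $r<q$. Pair and number the remaining nodes arbitrarily. Complete the matrix $\bar C$ by
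$$\bar c_{1,q+1}=\bar c_{q+1,q}=0,\qquad \bar c_{q+1,q+1}=\Gamma.$$
All other diagonal entries are $0$, and all other off-diagonal entries are $2\Gamma$.

We check that $X_n$ is the unique optimal assignment. Consider a cycle of length at least two in a permutation. If it avoids $q+1$, it has positive cost. If it passes through $q+1$, it either uses an arc of cost $2\Gamma$, or it uses both $f_1^2$ and $e_1^2$, of total cost $\Gamma+1$. In each case, it costs more than the diagonal arcs that it replaces. By Lemma 3(ii), it suffices to analyze runs for $\bar C$.

*The program.* For $\lambda\in[0,\Gamma)$, let $p(h_1)=0$ and $p(g_1)=\lambda$. Let
$$p(\hat g_i)=\min\{p(g_i),\,p(h_i)+\alpha_i\},\qquad p(\hat h_i)=\max\{p(h_i),\,p(g_i)-\alpha_i-1\}.$$
For $i\ge2$, the gates $g_i$ and $h_i$ have the single inputs $\hat g_{i-1}$ and $\hat h_{i-1}$, respectively, and copy their values. Each arc in the table other than $e_0$ joins a gate to one of its inputs.

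Let $\mu_1=\lambda$ and $\mu_{i+1}=p(\hat g_i)-p(\hat h_i)$. Then
$$\mu_{i+1}=\min\{\mu_i,\ \alpha_i,\ 2\alpha_i+1-\mu_i\}. \tag{6}$$
For $\lambda>0$, induction gives $\mu_i\in(0,2\alpha_i]$ for all $i\le d+1$. As $p(\hat h_i)\ge p(h_i)$ and $p(\hat g_i)\le p(g_i)$, all values lie in $[0,\lambda]$.

Call $\lambda\in(0,\Gamma)$ a *switching point* if two inputs of some gate attain its value. This means that $\mu_i\in\{\alpha_i,\alpha_i+1\}$ for some $i\le d$.

If $\mu_i\in[\alpha_i,\alpha_i+1]$, then (6) gives $\mu_{i+1}=2\alpha_{i+1}$ and $\mu_j=1$ for $j\ge i+2$. Since $\alpha_j\ge2$ for $j\le d$, no later level has a tie. Consequently, exactly one gate has a tie at a switching point, and (6) has slope $\pm1$ at all earlier levels. So there are finitely many switching points, and at each of them the attaining input of exactly one gate changes.

Under (6), each value in $(1,2\alpha_{i+1})$ has two preimages in $(1,2\alpha_i)$. Starting from the two values $\mu_d\in\{2,3\}$, we find at least $2^d$ switching points. We show that each of them causes a degenerate pivot at $X_q$.

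*Reaching $X_q$.* We claim that for $r=1,\dots,q$, the run reaches the basis with one $L$-tree rooted at $\ell_r$, formed by the arcs $(i,i)$ for $i\le r$ and $(i,i+1)$ for $i<r$, and with all other nodes as singletons.

In the first pivot, $(1,1)$ enters. The two slacks of pair $1$ tie, and $s_{t_1}$ leaves by the choice of $L'$ and $T'$. Now let $r<q$. All tree arcs have cost $0$, so by Lemma 2 the arc $(r,r+1)$ enters, and $s_{\ell_r}=0$ leaves. Next, $(r+1,r+1)$ enters. Again the two slacks tie, and $s_{t_{r+1}}$ leaves. This proves the claim.

*The bases at $X_q$.* For $u,v\le q+1$, define the *gap* of $(u,v)$ at $\lambda$ as $\bar c_{uv}+p(u)-p(v)$. Here $p(q+1)$ is read as $0$ when $u=q+1$, and as $\lambda$ when $v=q+1$.

For $\lambda\in(0,\Gamma)$, all gaps are non-negative. The gap is zero precisely for the arcs of $X_q$, for $(1,q+1)$ and $(q+1,q)$, and for the arcs that join a gate to an attaining input. In particular, $e_0$ has gap $\mu_{d+1}>0$, and $(q+1,q+1)$ has gap $\Gamma-\lambda>0$.

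Suppose that $\lambda\in(0,\Gamma)$ is not a switching point. We say that a basis *represents* $\lambda$ if it consists of

- the arcs of $X_q$ and the arc $(1,q+1)$;
- for each gate other than $g_1$ and $h_1$, the arc to its attaining input;
- the slacks of all pairs $r>q$;
- exactly one of $s_{\ell_q}$ and $(q+1,q)$.

Following attaining inputs leads from each gate to $h_1$ or to $g_1$. Gates of the first kind have locally constant values, and lie in the $L$-tree rooted at $\ell_q$ or $\ell_{q+1}$. Gates of the second kind have values of slope $1$ in $\lambda$, and lie in the $T$-tree rooted at $t_{q+1}$. All basic arcs have gap zero, so a crossing arc between these two trees has $c(H)$ equal to $\lambda$ plus its gap. By Lemma 2, such an arc of smallest gap enters.

*The slack $s_{\ell_q}$.* While it is basic, $s_{\ell_q}$ is blocking, and we have no control over its position in $\prec$. Suppose that an arc enters whose gap is zero at some $\lambda\in[0,\Gamma)$, as are the gaps of all basic arcs. Suppose further that its path $H$ contains a blocking arc, but that $s_{\ell_q}$ leaves.

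Then the pairs $1,\dots,q$ all lie in the tree of $t_{q+1}$. Among the arcs from $\ell_{q+1}$ to this tree, only $(q+1,q)$ has gap zero, so it enters next. Its path has the same blocking arcs as $H$, and no blocking slack. Thus, possibly after one additional degenerate pivot, the $\prec$-first blocking *arc* of $H$ leaves. We use this in both of the following steps.

*The first exchange.* At the basis reached for $r=q$, the arc $(1,q+1)$ enters by Lemma 2. At $\lambda=0$, this arc and all basic arcs have gap zero. The blocking arcs are the arcs $(r,r+1)$ with $r<q$. By (b), $e_0$ leaves. The new basis represents all $\lambda>0$ before the first switching point.

*The later exchanges.* Suppose that the basis represents the values just before a switching point $\lambda^*$, where the tie occurs at a gate $v\in\{\hat g_i,\hat h_i\}$. The gap of the nonbasic input arc of $v$ decreases to zero as $\lambda$ increases to $\lambda^*$, so this arc is crossing. All other crossing arcs between the two trees have positive gap at $\lambda^*$. Hence this arc enters.

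In terms of pairs, its path $H$ contains one of the segments
$$\hat h_{i-1}\xleftarrow{\,f_i^3\,}h_i\xrightarrow{\,f_i^2\,}\hat g_i\xleftarrow{\,f_i^1\,}g_i\xleftarrow{\,e_i^3\,}\hat g_{i-1},$$
$$\hat h_{i-1}\xleftarrow{\,f_i^3\,}h_i\xleftarrow{\,e_i^1\,}\hat h_i\xrightarrow{\,e_i^2\,}g_i\xleftarrow{\,e_i^3\,}\hat g_{i-1},$$
where the outer arcs are absent for $i=1$. Every other arc of $H$ belongs to a level $j<i$, or to $X_q$, or is one of the forward arcs $(1,q+1)$ and $(q+1,q)$. The arcs of $X_q$ have value $1$ and are not blocking.

If $f_i^2$ or $e_i^2$ enters, then $H$ runs from left to right. The blocking arcs of level $i$ are $e_i^3$, $f_i^3$ and the old input arc $f_i^1$ or $e_i^1$. By (b) and (c), the old input arc leaves.

If $f_i^1$ or $e_i^1$ enters, then $H$ runs from right to left. The old input arc $f_i^2$ or $e_i^2$ is the only blocking arc of level $i$, and it leaves by (b).

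In both cases, the new basis represents the values just after $\lambda^*$. So the run passes through all switching points by degenerate pivots, and there are at least $2^d$ of them. ∎

### 3.3 Random Rule

The example in Theorem 3 depends on the rule passing over the same blocking arcs again and again. A fresh random choice prevents this. The key is that removing the blocking variable nearest to the start of $H$ makes permanent progress.

**Theorem 4.** *For any weights, a run with the random rule makes $O(n^4)$ pivots in expectation.*

**Proof.** By Lemma 1, a run visits at most $n+1$ vertices and never returns to one. Consider the degenerate pivots at one vertex. Call a node *settled* if its root is an unmatched person and the tree path from the root to the node has no backward arc of value $0$.

If an arc of this tree path lies on the path $H$ of a pivot, then $H$ traverses it in the same direction. So neither the arcs of the tree path nor the root slack can be blocking. Thus a settled node remains settled as long as the vertex does not change.

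Call a degenerate pivot *good* if the blocking variable nearest to the start of $H$ leaves. If this variable is a slack, it never returns. If it is an arc $(\ell,t)$, then the part of $H$ up to $t$ shows that $t$ is settled after the pivot. So $t$ stays in an $L$-tree, and $(\ell,t)$ cannot enter again at this vertex. Therefore, a run has at most $2n+(n+1)n^2$ good pivots.

A pivot has at most $n+1$ blocking variables, namely two slacks and at most $n-1$ backward arcs. Given the past and the entering arc, a degenerate pivot is thus good with probability at least $1/(n+1)$. The expected number of degenerate pivots is at most $(n+1)\big(2n+(n+1)n^2\big)$, and there are at most $n$ other pivots. ∎

## 4 Conclusion and Outlook

The replication of the Hungarian Method in [5] is a statement about edge walks, and our results show that it cannot be strengthened to a polynomial bound on pivots without a condition on the leaving rule. The lexicographic rule with all persons listed first is one sufficient condition, and gives at most $n(n+3)/2$ pivots. For a fixed number $k$ of blocks with at least $n/k$ rows each, the exponent is exactly $k$. No fixed priority order on the variables is sufficient.

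Several questions remain. Our instances are chosen after the order $\sigma$ or $\prec$ is known. We do not know whether a superpolynomial lower bound holds if the instance is fixed first and the order is then drawn once at random. We also have no lower bound that matches Theorem 4. Finally, our exponential examples use exponentially large costs. It would be interesting to know whether ties among the entering variables can produce the same behavior for small costs.
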